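# The Long-Run Law of Accelerated Stochastic Gradient Descent: Posterior Sampling, a Two-Batch Central Limit Theorem, and the Selection of Steep Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distribution into which Nesterov's accelerated stochastic gradient descent settles when it is run for a long time with a small learning rate $\delta$ and batch size $m$. Unlike plain stochastic gradient descent, the algorithm does not concentrate as $\delta\to0$. For convex and non-convex objectives $g$, every limit of its occupation measure satisfies an energy identity and a sharp Fisher information inequality, and neither involves $\delta$. We use these to identify the limit in three settings. If the gradient covariance equals the Hessian, the limit is exactly the Gibbs law proportional to $e^{-2mg}$, so the algorithm samples a non-Gaussian posterior. For large batches, the iterates satisfy a central limit theorem with the excess risk of an M-estimator computed from $2m$ observations, although resonant Hessian eigenvalues can destroy this limit. For non-convex objectives on the line, we find the limit explicitly and show that it can concentrate on a sharp local minimum in preference to a wider and deeper one.

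**Key words**: Accelerated stochastic gradient descent, Fisher information, Gibbs distribution, Hamiltonian averaging, mini-batch, occupation measure.

**Running title**: Long-Run Law of Accelerated Stochastic Gradient Descent

## 1 Introduction

### 1.1 Background and Motivation

A stochastic gradient algorithm with a constant learning rate settles into a distribution. This distribution determines how accurate the output is, whether it can be used for inference, and which local minimum it is likely to be near.

Wang (2017) developed a joint computational and statistical analysis of plain and accelerated stochastic gradient descent. For the plain algorithm the analysis extends to infinite time, where the fluctuations have order $(\delta/m)^{1/2}$. From this Wang derives a theory of how the learning rate, batch size, gradient covariance and Hessian influence the minima that are found. The same limit supports the Bayesian interpretation of Mandt et al. (2017). Wang also notes (Section 4.3) that it is unclear whether the limit corresponds to any known estimation method.

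For the accelerated algorithm, Wang's second-order stochastic differential equation covers $O(\delta^{-1/2})$ iterations. It has no long-run law to offer: already in Wang's Example 1, the variance of its solution grows linearly in time. We therefore ask directly what distribution the accelerated algorithm settles into, which statistical procedure that distribution represents, and which minimum it selects.

### 1.2 Contributions

Nesterov's scheme evaluates the gradient at an extrapolated point, which creates a weak friction proportional to the Hessian. This friction is negligible on Wang's time scale. After about $1/\delta$ iterations it overtakes the vanishing explicit friction. It is of the same order in $\delta$ as the heating caused by mini-batch noise, so $\delta$ cancels from the equilibrium. The difficulty is that friction and noise are both small perturbations of a Hamiltonian system, whose invariant measures are in general unknown.

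For quadratic objectives, second moments of momentum methods can be computed by linear algebra (Flammarion and Bach (2015), Gitman et al. (2019), Assran and Rabbat (2020), Wang et al. (2026), Wu (2026)). Our variance formula in the quadratic case is a limit of such calculations. Beyond quadratics, Can et al. (2019) and Wu (2026) prove convergence to a stationary law under strong convexity and with fixed momentum below one, but do not identify that law. Mandt et al. (2017) tune the learning rate or a preconditioner to match a Gaussian approximation of the posterior. Chen et al. (2014) add a friction designed to match the noise. Samplers modelled on Nesterov's scheme are studied by Li et al. (2022) and Sharma (2026). To our knowledge, the long-run law of the original accelerated algorithm has not been identified for non-quadratic objectives.

Several ideas that we use come from earlier work. The Hessian friction is known from Muehlebach and Jordan (2019) and Shi et al. (2022). Stationary balance identities for stochastic gradient methods appear in Yaida (2019). Averaging of weakly perturbed Hamiltonian diffusions is developed in Freidlin and Weber (1998) and Huang and Kuksin (2023), and Duong et al. (2017) use Fisher information in such limits. Our information inequality is a discrete-time, single-trajectory counterpart of an identity between Fisher information and volume contraction for stationary diffusions (Bedrossian et al. (2022)). We prove it with a time-reversal likelihood ratio in the spirit of Lebowitz and Spohn (1999).

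Our results concern the algorithm itself, with no diffusion approximation.

- For convex and non-convex objectives in any dimension, every long-run law has a density and obeys an energy balance and an information inequality (Section 3.1).
- Under the information identity, the law is exactly proportional to $e^{-2mg}$. A relative error $\epsilon$ in that identity costs $O(\epsilon^2)$ in Kullback–Leibler divergence, uniformly in $m$ (Section 3.2).
- For large batches, the algorithm has the risk of exact optimization on two mini-batches. For a correctly specified likelihood, this holds at all relative rates of $\delta$ and $m$ (Section 3.3).
- On the line, the law is explicit for non-convex objectives and can favor steep wells over deep ones (Section 3.4).

We describe the histogram of one run, not the law of its last iterate. For non-convex objectives in dimension two or more, we constrain the limit but do not identify it.

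### 1.3 Organization

Section 2 gives the algorithm and the conditions. Section 3 states the results, with examples. All proofs are in the appendix. We write $|\cdot|$ for Euclidean and operator norms, and $c,C$ for positive constants that may change from line to line.

## 2 Accelerated stochastic gradient descent and its occupation measure

Let $g$ be an objective function on $\mathbb R^p$ with Hessian $H=\nabla^2g$. An observation $U$ provides a gradient $\nabla\ell(\theta;U)$ with mean $\nabla g(\theta)$ and covariance $\sigma^2(\theta)$. In Wang (2017), $U$ has a fixed law $Q$. To include simulated gradients as well, we let $U$ have law $q(\theta,u)Q(du)$ when the gradient is requested at $\theta$, and write $E_\theta$ for the corresponding expectation. Wang's setting is $q\equiv1$.

For a mini-batch $\mathbf U$ of $m$ independent observations, put
$$G(\theta,\mathbf U)=\frac1m\sum_{i=1}^m\nabla\ell(\theta;U_i),\qquad \xi(\theta,\mathbf U)=G(\theta,\mathbf U)-\nabla g(\theta).$$
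Starting from a fixed $x_0=y_0$ and drawing a fresh mini-batch at each $y_k$, the algorithm is
$$x_{k+1}=y_k-\delta G(y_k,\mathbf U_{k+1}),\qquad y_k=x_k+\beta_k(x_k-x_{k-1}),\qquad \beta_k=\frac{k-1}{k+2}.\tag{2.1}$$
Set $h=\sqrt\delta$, $v_k=(x_k-x_{k-1})/h$ and $z_k=(x_k,v_k)$. The occupation measure $\hat\mu$ is the empirical distribution of $z_1,\dots,z_K$.

We use the following conditions, with constants $0<\lambda\le L$.

- **A1.** $g\in C^3$. Its second and third derivatives and $|\nabla g(0)|$ are bounded by $L$, and $H(\theta)\succeq\lambda I$ for $|\theta|\ge L$.
- **A2.** $\ell$ and $\log q$ are $C^2$ in $\theta$. The quantities $|\nabla^2\ell|$, $|\nabla\log q|$ and $|\nabla^2\log q|$ are at most $L$, and $\sigma^2\succeq\lambda I$.
- **A3.** $E_\theta|\xi(\theta,\mathbf U)|^4\le C+\kappa|\theta|^4$, where $\kappa=\kappa(p,\lambda,L)>0$ is the constant of Lemma 4.1.
- **A4.** $(x_1,x_2)$ has a density bounded by $(m/\delta)^C$.
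- **A5.** $\delta\to0$ and $K\delta/\log(m/\delta)\to\infty$.

Condition A1 allows non-convexity on a bounded set. Condition A3 holds for every $m$ if the noise has bounded fourth moments. It holds for all large $m$ if $q\equiv1$ and $E|\nabla\ell(0;U)|^4<\infty$, because then $E|\xi|^4\le Cm^{-2}(1+|\theta|^4)$.

Condition A4 holds if $\nabla\ell(\theta;U)$ has a density bounded uniformly in $\theta$. For discrete noise, such as resampling from a finite data set, it can be enforced by adding independent $N(0,\delta^2I)$ vectors in the first two steps only.

Define the energy $\mathcal E(x,v)=g(x)+|v|^2/2$, and let $\Phi_t$ be the flow of $\dot x=v$, $\dot v=-\nabla g(x)$. With $a=\sigma^2/m$, put
$$A\phi=v\cdot\nabla_x\phi-\nabla g(x)\cdot\nabla_v\phi,\qquad S\phi=\tfrac12\operatorname{tr}\{a(x)\nabla_v^2\phi\}-H(x)v\cdot\nabla_v\phi.$$
The operator $A$ generates $\Phi_t$, while $S$ represents the noise and the Hessian friction.

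We regard $\hat\mu$ as a random element of the space of probability measures with the weak topology. A *limit law* is a limit in distribution of $\hat\mu$ along a subsequence. Statements about limit laws hold almost surely.

## 3 Asymptotic theory

### 3.1 Energy and information balance

**Theorem 3.1.** *Fix $m$ and assume A1–A5. The occupation measures are tight, and every limit law $\mu$ has the following properties.*

*(i) It is invariant under $\Phi_t$, and $\int S\phi\,d\mu=0$ for every $\phi\in C_c^3$ with $A\phi=0$. Moreover,*
$$\int|\nabla g|^2\,d\mu=\int v^\top Hv\,d\mu=\frac1{2m}\int\operatorname{tr}\sigma^2\,d\mu.\tag{3.1}$$

*(ii) It has a density $\rho\in W^{1,1}_{\rm loc}(\mathbb R^{2p})$, and*
$$\int|\sigma\nabla_v\log\rho|^2d\mu\le2m\int\operatorname{tr}H\,d\mu,\qquad \int|\nabla_x\log\rho|^2d\mu\le\frac{20\,mpL^2}{\lambda}.\tag{3.2}$$

**Remark 3.1.** By (3.1), the mean squared gradient settles at exactly half the mean variance of the mini-batch gradient, whatever the landscape. The second bound in (3.2) shows that decreasing $\delta$ cannot concentrate the iterates on a scale finer than $m^{-1/2}$. The first bound is an equality for the Gibbs law below.

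### 3.2 Posterior sampling

Let $\pi_m$ be the probability law on $\mathbb R^p$ with density proportional to $e^{-2mg}$.

**Theorem 3.2.** *Fix $m$, assume A1–A5, and suppose that $H\succeq\lambda I$ everywhere.*

*(i) If $\sigma^2(\theta)=H(\theta)$ for all $\theta$, the empirical distribution of $x_1,\dots,x_K$ converges weakly in probability to $\pi_m$.*

*(ii) If $(1-\epsilon)H\preceq\sigma^2\preceq(1+\epsilon)H$ everywhere, with $\epsilon\le1/2$, the $x$-marginal $\nu$ of every limit law satisfies*
$$\mathrm{KL}(\nu\,\|\,\pi_m)\le30\,p\,(L/\lambda)^2\epsilon^2.$$

The theorem assumes neither ergodicity nor integrability of $\Phi_t$, and it allows $m=1$.

**Example 1.** Let $P_\theta(d\omega)=\exp\{\theta^\top T(\omega)-\Psi(\theta)\}P_0(d\omega)$ be an exponential family with bounded statistic $T$, such as an Ising model. Suppose that $n=2m$ observations have average statistic $\bar T$, and that the prior is $N(0,I/(n\gamma))$. The posterior is proportional to $e^{-ng}$, where
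$$g(\theta)=\Psi(\theta)-\theta^\top\bar T+\gamma|\theta|^2/2.$$
As in stochastic maximum likelihood (Younes (1988)), draw $\omega\sim P_\theta$. With an independent $Z\sim N(0,I)$ accounting for the prior, take
$$\nabla\ell(\theta;\omega,Z)=T(\omega)-\bar T+\gamma\theta+\sqrt\gamma Z.$$
Conditions A1–A4 hold, and $\sigma^2=\nabla^2\Psi+\gamma I=H$. Hence the optimization algorithm (2.1), with batch size $n/2$, has the exact finite-sample posterior as its limit law. It never evaluates the normalizing constant or estimates the Fisher information.

### 3.3 Joint computational and statistical asymptotic analysis

Now let $m\to\infty$. Let $\check\theta$ be the minimizer of $g$, and put $H_0=H(\check\theta)$ and $\Sigma=\sigma^2(\check\theta)$. Write $H_0=\sum_\alpha\alpha P_\alpha$, where $P_\alpha$ projects onto the eigenspace of the eigenvalue $\alpha$, and define
$$\Gamma=\sum_\alpha\alpha^{-2}P_\alpha\Sigma P_\alpha.$$

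**Theorem 3.3.** *Assume A1, A2, A4 and A5, with $q\equiv1$, $H\succeq\lambda I$ everywhere, $E|\nabla\ell(0;U)|^4<\infty$ and $m\to\infty$. The empirical distribution of*
$$\sqrt{2m}\,(x_k-\check\theta),\qquad k=1,\dots,K,$$
*converges weakly in probability to $N(0,\Gamma)$ in each of the following cases:*

*(a) $\Sigma=H_0$;*

*(b) $m\delta\to\infty$;*

*(c) $\delta\ge m^{-C}$ for some $C$, $g$ is $C^\infty$ near $\check\theta$, and the square roots of the $p$ eigenvalues of $H_0$ are linearly independent over $\mathbb Q$.*

*On the other hand, there is a smooth model with $p=2$ for which this conclusion fails whenever $m\delta\to0$.*

**Remark 3.2.** Let $\hat\theta_{2m}$ be the M-estimator based on $2m$ observations. The asymptotic covariance of $\sqrt{2m}(\hat\theta_{2m}-\check\theta)$ is $H_0^{-1}\Sigma H_0^{-1}$, which equals $\Gamma$ when $\Sigma$ and $H_0$ commute. In all cases $\operatorname{tr}(H_0\Gamma)=\operatorname{tr}(H_0^{-1}\Sigma)$, so the two limits have the same mean excess risk. However many mini-batches have been used, a typical iterate is worth two of them.

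Case (a) covers correctly specified likelihoods. Case (c) covers the range of $(\delta,m)$ in Wang's Theorem 4.6, for smooth $g$ and almost every $H_0$.

### 3.4 Non-convex optimization

Let $p=1$, suppose that $g$ has finitely many critical points, and let $e_*$ be its largest critical value. For $g(x)<e\le e_*$, let $J(x,e)$ be the component of $\{g<e\}$ containing $x$. For $e>e_*$, let $J(x,e)$ be the whole interval $\{g<e\}$. Define
$$b(x,e)=\frac{\int_{J(x,e)}g''(y)\sqrt{e-g(y)}\,dy}{\int_{J(x,e)}\sigma^2(y)\sqrt{e-g(y)}\,dy},\qquad W(x,v)=\int_{e_*}^{\mathcal E(x,v)}b(x,e)\,de.$$
We have $b\le L/\lambda$, and integrating the numerator by parts shows that $b>0$.

**Theorem 3.4.** *Fix $m$ and assume A1–A5, with $p=1$ and finitely many critical points. Then $\hat\mu$ converges weakly in probability to the law with density proportional to $\exp\{-2mW(x,v)\}$.*

Thus the algorithm ranks minima by $W$, which is built from the ratio of curvature to noise across each well. This ranking can disagree with both depth and width.

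**Example 2.** Let $g_0(\theta)=\theta^6-\theta^4$ on $[0,1]$. Extend it to a $C^3$ function on $[0,\infty)$ with $g_0''\ge1$ on $[1,\infty)$ and bounded second and third derivatives. Put
$$g(\theta)=D_\pm\,g_0(|\theta|/l_\pm)\quad\text{for }\pm\theta\ge0,\qquad \ell(\theta;U)=g(\theta)-\theta U,\quad U\sim N(0,1).$$
The two wells have depths proportional to $D_\pm$ and widths $l_\pm$, and $e_*=0$.

In either well, $b(x,e)=D_\pm l_\pm^{-2}\,b_0(e/D_\pm)$, where $b_0$ is the corresponding function for $g_0$. The minima of $W$ in the two wells are therefore
$$-c_0(D_\pm/l_\pm)^2,\qquad c_0=\int_{\min g_0}^0b_0(e)\,de>0.$$
By Laplace's method, as $m\to\infty$ the limit law concentrates on the well with the larger ratio of depth to width.

For instance, take $D_+=D_-/2$ and $l_+=l_-/4$. The right well is half as deep and eight times as curved, yet it receives all but an exponentially small fraction of the mass. The diffusion model of plain stochastic gradient descent has stationary density proportional to $e^{-2mg/\delta}$ and selects the left well. The preference for wide minima discussed by Jastrzębski et al. (2018) and Wang (2017, Section 4.4) can thus be reversed by acceleration.

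**Example 3.** Let $\ell(\theta;Y,Z)=(Y-\theta Z)^2/2$, where $Y\sim N(0,1)$ is independent of $Z$. Suppose that $|Z|$ is bounded above and away from zero, $EZ^2=1$, and $\operatorname{Var}Z^2=\gamma>0$. Take $m$ large enough for A3.

Here $\sigma^2(\theta)=1+\gamma\theta^2$ and $b=1/\{1+\gamma(e-e_*)/2\}$, so
$$\rho(x,v)\propto\{1+\gamma(x^2+v^2)/4\}^{-4m/\gamma}.$$
The $x$-marginal is a scaled Student law with $8m/\gamma-2$ degrees of freedom. The tails of plain stochastic gradient descent lighten as the learning rate decreases (Gürbüzbalaban et al. (2021)), whereas here a power law persists in the limit $\delta\to0$.

## References

V. I. Arnold. *Mathematical Methods of Classical Mechanics.* Springer, 2nd edition, 1989.

M. Assran and M. Rabbat. On the convergence of Nesterov's accelerated gradient method in stochastic settings. ICML, 2020.

J. Bedrossian, A. Blumenthal, and S. Punshon-Smith. A regularity method for lower bounds on the Lyapunov exponent for stochastic differential equations. Inventiones Mathematicae 227, 2022.

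B. Can, M. Gürbüzbalaban, and L. Zhu. Accelerated linear convergence of stochastic momentum methods in Wasserstein distances. ICML, 2019.

T. Chen, E. Fox, and C. Guestrin. Stochastic gradient Hamiltonian Monte Carlo. ICML, 2014.

M. H. Duong, A. Lamacz, M. A. Peletier, and U. Sharma. Variational approach to coarse-graining of generalized gradient flows. Calculus of Variations and Partial Differential Equations 56, 2017.

N. Flammarion and F. Bach. From averaging to acceleration, there is only a step-size. COLT, 2015.

M. Freidlin and M. Weber. Random perturbations of nonlinear oscillators. Annals of Probability 26, 1998.

I. Gitman, H. Lang, P. Zhang, and L. Xiao. Understanding the role of momentum in stochastic gradient methods. NeurIPS, 2019.

M. Gürbüzbalaban, U. Şimşekli, and L. Zhu. The heavy-tail phenomenon in SGD. ICML, 2021.

G. Huang and S. B. Kuksin. Averaging and mixing for stochastic perturbations of linear conservative systems. Russian Mathematical Surveys 78, 2023.

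S. Jastrzębski, Z. Kenton, D. Arpit, N. Ballas, A. Fischer, Y. Bengio, and A. Storkey. Three factors influencing minima in SGD. arXiv:1711.04623v3, 2018.

J. L. Lebowitz and H. Spohn. A Gallavotti–Cohen-type symmetry in the large deviation functional for stochastic dynamics. Journal of Statistical Physics 95, 1999.

R. Li, H. Zha, and M. Tao. Hessian-free high-resolution Nesterov acceleration for sampling. ICML, 2022.

S. Mandt, M. D. Hoffman, and D. M. Blei. Stochastic gradient descent as approximate Bayesian inference. Journal of Machine Learning Research 18, 2017.

M. Muehlebach and M. I. Jordan. A dynamical systems perspective on Nesterov acceleration. ICML, 2019.

A. Sharma. Stochastic counterpart of Nesterov's method for sampling and provable non-acceleration of samplers with heavy-ball structure. arXiv:2611.26575, 2026.

B. Shi, S. S. Du, M. I. Jordan, and W. J. Su. Understanding the acceleration phenomenon via high-resolution differential equations. Mathematical Programming 195, 2022.

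J.-N. Wang, Z. Huang, K. Li, Z. Wang, and L. Wu. Momentum in large-batch training: Polyak enlarges the critical batch size, Nesterov improves data efficiency. arXiv:2609.02728, 2026.

Y. Wang. Asymptotic analysis via stochastic differential equations of gradient descent algorithms in statistical and computational paradigms. arXiv:1711.09514, 2017.

W. B. Wu. Geometric moment contraction for stochastic Nesterov acceleration. arXiv:2609.31303, 2026.

S. Yaida. Fluctuation-dissipation relations for stochastic gradient descent. ICLR, 2019.

L. Younes. Estimation and annealing for Gibbsian fields. Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 24, 1988.

## 4 Appendix: Proofs

To treat fixed and growing batches together, we consider a sequence of recursions
$$y_k=x_k+h\beta_kv_k,\qquad v_{k+1}=\beta_kv_k-hG(y_k,\mathbf U_{k+1}),\qquad x_{k+1}=x_k+hv_{k+1},\tag{4.1}$$
for $0\le k<N$. The sequence index $j$ is usually suppressed. Let $\mathbf q(\theta,\cdot)$ be the density of a whole mini-batch, let $a(\theta)$ be the covariance of $G(\theta,\mathbf U)$, and let $\hat\mu$ be the empirical distribution of $z_0,\dots,z_{N-1}$. We assume the following, with constants independent of $j$.

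- **B1.** A1 and A3 hold, and $D_\theta G$ and the first two derivatives of $\log\mathbf q$ are bounded.
- **B2.** $g$ converges in $C^2_{\rm loc}$ to a function satisfying A1, and $a$ converges locally uniformly to a limit that is at least $cI$.
- **B3.** $\delta\to0$, $N\delta\to\infty$, $\beta_k\in[1/4,1]$, and $\sum_k(1-\beta_k)=o(N\delta)$.
- **B4.** $E|z_0|^4\le C$, and $z_0$ has a density bounded by $e^{o(N\delta)}$.

For fixed $m$, algorithm (2.1), indexed from its second iterate, satisfies B1–B4. Indeed, $\sum_k(1-\beta_k)\le3\log K=o(K\delta)$ by A5.

In statements about a limit law $\mu$, the symbols $g,H,a,A,S,\Phi_t$ refer to the limiting coefficients. We write $E_k$ for expectation given the past up to step $k$. A relation proved almost surely for each test function holds almost surely for all of them at once, by separability of the relevant spaces of test functions.

Differentiation under the expectation gives
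$$|Da(\theta)|\le C(1+|\theta|^2),\qquad E_\theta\{\operatorname{tr}D_\theta G+G\cdot\nabla\log\mathbf q\}=\operatorname{tr}H(\theta).\tag{4.2}$$

### 4.1 Proof of Theorem 3.1

#### 4.1.1 Moment bounds

**Lemma 4.1.** *There is $\kappa(p,\lambda,L)>0$ such that, under A1 and A3, for small $\delta$ and any $\beta_k\in[0,1]$,*
$$E|z_k|^4\le C\{1+e^{-c\delta k}E|z_0|^4\}.$$

Proof. Choose $M$ so that $g+\chi$ is $\lambda$-strongly convex, where $\chi(\theta)=M\sqrt{1+|\theta|^2}$. The function $\chi$ is convex and has bounded first and second derivatives. For a suitable $C_0$, the function
$$\mathcal V(x,v)=\mathcal E(x,v)-\min g-h\nabla\chi(x)\cdot v+C_0$$
is bounded above and below by positive multiples of $1+|z|^2$.

Drop the index $k$, mark the next iterate by $+$, and put $B_f=f(x)-f(y)-\nabla f(y)\cdot(x-y)$. From $v^+=\beta v-hG$, $y-x=h\beta v$ and $x^+=y-\delta G$, we obtain
$$\mathcal E(z^+)-\mathcal E(z)\le-\frac{1-\beta^2}2|v|^2-B_g-h\beta v\cdot\xi+\frac\delta2\{|\xi|^2-|\nabla g(y)|^2\}+\frac L2\delta^2|G|^2.$$
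Convexity gives $\{\nabla\chi(y)-\nabla\chi(x)\}\cdot(y-x)\ge B_\chi$, and therefore
$$h\nabla\chi(x^+)\cdot v^+-h\nabla\chi(x)\cdot v\ge B_\chi-C\delta|G|(1+h|v|)-C(1-\beta)h|v|.$$
Subtract the second inequality from the first, and use
$$B_g+B_\chi\ge\tfrac\lambda2\delta\beta^2|v|^2,\qquad |\nabla g(y)|\ge\lambda|y|-C,\qquad C(1-\beta)h|v|\le\tfrac{1-\beta^2}4|v|^2+C\delta.$$
For small $\delta$, Young's inequality absorbs the terms containing $G$ and leaves
$$0\le\mathcal V^+\le(1-c\delta)\mathcal V-h\beta v\cdot\xi+C\delta(1+|\xi|^2).$$
Squaring and using $E_k\xi=0$ gives
$$E_k(\mathcal V^+)^2\le(1-c\delta)\mathcal V^2+C\delta\mathcal V(1+E_k|\xi|^2)+C\delta^2(1+E_k|\xi|^4).$$
The constants so far depend only on $(p,\lambda,L)$. Since $|y|^2\le C\mathcal V$, Condition A3 with small $\kappa$ bounds the right side by $(1-c\delta/2)\mathcal V^2+C'\delta$. Iteration proves the lemma. ∎

Under B1–B4, it follows that $E\int|z|^4d\hat\mu\le C$. Hence the random measures $\hat\mu$ are tight, and every limit law has a finite fourth moment.

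#### 4.1.2 Energy balance

Let $\bar z_k=(x_k-hv_k/2,\,v_k)$, and let $\bar\mu$ be the empirical distribution of these points. By Lemma 4.1, $\bar\mu$ and $\hat\mu$ have the same limit laws.

**Lemma 4.2.** *If the functions $\phi=\phi_j$ are bounded in $C^3$, then*
$$\int\left(h^{-1}A\phi+\tfrac12A^2\phi+S\phi\right)d\bar\mu=o_P(1).\tag{4.3}$$

Proof. Write $\bar z_k=(\bar x,v)$ and $\Delta=\bar z_{k+1}-\bar z_k$. Then
$$y_k=\bar x+(\beta_k+\tfrac12)hv,\qquad \Delta_v=-(1-\beta_k)v-h\nabla g(y_k)-h\xi,\qquad \Delta_x=hv+\tfrac h2\Delta_v.$$
Let $O_k$ denote any term bounded by $C(h^3+1-\beta_k)(1+|z_k|^3)$. Evaluate all coefficients at $\bar x$, and put $f=(v,-\nabla g)$. Conditions A1 and A3, together with (4.2), give
$$E_k\Delta_x=hv-\tfrac12h^2\nabla g+O_k,\qquad E_k\Delta_v=-h\nabla g-\tfrac32h^2Hv+O_k,$$
$$E_k\Delta\Delta^\top=h^2\{ff^\top+\operatorname{diag}(0,a)\}+O_k,\qquad E_k|\Delta|^3=O_k.$$
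Since $A^2\phi=f^\top(\nabla^2\phi)f-\nabla g\cdot\nabla_x\phi-Hv\cdot\nabla_v\phi$, Taylor's formula yields
$$E_k\phi(\bar z_{k+1})-\phi(\bar z_k)=\left(hA\phi+\tfrac12h^2A^2\phi+h^2S\phi\right)(\bar z_k)+O_k.$$
The martingale differences $\phi(\bar z_{k+1})-E_k\phi(\bar z_{k+1})$ have variance $O(\delta)$, because $\phi$ is Lipschitz. Sum over $k$ and divide by $N\delta$. The telescoping sum, the martingale and the remainders all tend to zero in probability, by B3 and Lemma 4.1. ∎

Call $\phi\in C_c^3$ *admissible* if it is the $C^2$ limit of functions $\phi_j$ that are bounded in $C^3$, have a common compact support, and satisfy $\sup|A_j\phi_j|=o(h)$.

**Lemma 4.3.** *Every limit law $\mu$ is invariant under $\Phi_t$ and satisfies $\int S\phi\,d\mu=0$ for admissible $\phi$. Moreover,*
$$\int|\nabla g|^2d\mu=\int v^\top Hv\,d\mu=\tfrac12\int\operatorname{tr}a\,d\mu.$$

Proof. Multiplying (4.3) by $h$ gives $\int A\phi\,d\mu=0$ for $\phi\in C_c^3$, and hence for $\phi\in C_c^1$. Applying this to $\phi\circ\Phi_t$ proves invariance.

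For admissible $\phi$ we have $A\phi=0$, so $A_j^2\phi_j\to A^2\phi=0$ uniformly. Thus (4.3) gives $\int S\phi\,d\mu=0$.

Take $\eta\in C_c^\infty(\mathbb R)$ with $\eta(e)=e$ near zero. The function $\phi=R\eta(\mathcal E/R)$ is admissible, with $\phi_j=R\eta(\mathcal E_j/R)$, and
$$S\phi=\eta'(\mathcal E/R)\left(\tfrac12\operatorname{tr}a-v^\top Hv\right)+\frac{\eta''(\mathcal E/R)}{2R}\,v^\top av.$$
Also,
$$A\{\eta'(\mathcal E/R)\,v\cdot\nabla g\}=\eta'(\mathcal E/R)\,(v^\top Hv-|\nabla g|^2).$$
Both expressions integrate to zero. Let $R\to\infty$, using the fourth moment of $\mu$. ∎

#### 4.1.3 The information inequality

**Lemma 4.4.** *For every limit law $\mu$ there is $s\in L^2(\mu;\mathbb R^p)$ such that $\nabla_v\mu=s\mu$ in the sense of distributions, and*
$$\int s^\top as\,d\mu\le2\int\operatorname{tr}H\,d\mu.\tag{4.4}$$

Proof. Fix $\psi\in C_c^\infty(\mathbb R^{2p};\mathbb R^p)$. Let $w(t)=1+t+t^2/2$. This function is positive, and $|\log w(t)-t|\le C|t|^3$ for all real $t$.

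For small $\delta$ and a fixed mini-batch, the map $z_k\mapsto z_{k+1}$ is a diffeomorphism. Factoring it through $(x_k,y_k)$ and $(x_k,x_{k+1})$ shows that its absolute Jacobian is
$$\mathcal J_k=\beta_k^p\det\{I-\delta D_\theta G(y_k,\mathbf U_{k+1})\}.$$
Define
$$\Lambda_k=\mathcal J_k\,\frac{\mathbf q(x_{k+1},\mathbf U_{k+1})}{\mathbf q(y_k,\mathbf U_{k+1})}\;\frac{w\big(h\psi(z_{k+1})\cdot\xi(x_{k+1},\mathbf U_{k+1})\big)}{1+\frac\delta2(\psi^\top a\psi)(z_{k+1})}.$$
For fixed $z=(x,v)$, we have $E_x\,w(h\psi(z)\cdot\xi(x,\mathbf U))=1+\frac\delta2(\psi^\top a\psi)(z)$. Change variables from $z_k$ to $z_{k+1}$ and then integrate over the mini-batch. For every $F\ge0$, this gives
$$\int E\{\Lambda_kF(z_{k+1})\mid z_k=z\}\,dz=\int F(z)\,dz.$$
Iterating this identity and using the density bound in B4, we get
$$E\Big[e^{-|z_N|}\prod_{k<N}\Lambda_k\Big]\le Ce^{o(N\delta)}.$$
Since $|z_N|=O_P(1)$, Markov's inequality implies
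$$\frac1{N\delta}\sum_{k<N}\log\Lambda_k\le o_P(1).\tag{4.5}$$

We now evaluate the left side. Put $\hat z_k=E_kz_{k+1}$ and $\xi=\xi(y_k,\mathbf U_{k+1})$. Then
$$z_{k+1}-\hat z_k=(-\delta\xi,-h\xi),\qquad \xi(x_{k+1},\mathbf U_{k+1})=\xi+O(\delta|G|).$$
Expanding each factor of $\Lambda_k$ gives
$$\begin{aligned}\log\Lambda_k={}&h\psi(\hat z_k)\cdot\xi-\delta\,\xi^\top D_v\psi(\hat z_k)\xi-\delta\{\operatorname{tr}D_\theta G+G\cdot\nabla\log\mathbf q\}(y_k,\mathbf U_{k+1})\\&-\tfrac\delta2(\psi^\top a\psi)(z_{k+1})+r_k,\end{aligned}$$
where $E|r_k|\le C(h^3+1-\beta_k)$ by Lemma 4.1.

The sum of the first three terms has second moment $O(\delta)$. By (4.2), its conditional mean is
$$-\delta\operatorname{tr}\{a(y_k)D_v\psi(\hat z_k)\}-\delta\operatorname{tr}H(y_k).$$
Replacing $(y_k,\hat z_k)$ by $(x_k,z_k)$ costs $O(\delta(h+1-\beta_k))$ in mean. The martingale part sums to $O_P(\sqrt{N\delta})$. Passing to the limit in (4.5) therefore yields
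$$\int\left\{\operatorname{tr}H+\operatorname{div}_v(a\psi)+\tfrac12\psi^\top a\psi\right\}d\mu\ge0.$$
This holds for all real multiples of $\psi$, so
$$\Big(\int\operatorname{div}_v(a\psi)\,d\mu\Big)^2\le2\int\operatorname{tr}H\,d\mu\int\psi^\top a\psi\,d\mu.$$
The Riesz representation theorem provides $s$ satisfying (4.4) and
$$\int\operatorname{div}_v(a\psi)\,d\mu=-\int s^\top a\psi\,d\mu.$$
By mollification, this identity extends to compactly supported $\psi$ for which $\psi$ and $D_v\psi$ are continuous. Since $a$ depends only on $x$, we may take $\psi=a^{-1}\varphi$ with $\varphi\in C_c^1$. Hence $\nabla_v\mu=s\mu$. ∎

Invariance under the flow transfers this regularity from $v$ to $x$.

**Lemma 4.5.** *Every limit law has a density $\rho\in W^{1,1}_{\rm loc}$. For any real $\tau$, the vector $(u_x,u_v)=\nabla\log(\rho e^{\tau\mathcal E})$, defined on $\{\rho>0\}$, satisfies*
$$\int|u_x|^2d\mu\le10L\int|u_v|^2d\mu.\tag{4.6}$$

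Proof. Write $\Phi_t(x,v)=(x_t,v_t)$ and $Y_t=\partial x_t/\partial v$. Then $\ddot Y_t=-H(x_t)Y_t$, with $Y_0=0$ and $\dot Y_0=I$. At $t=L^{-1/2}$, Picard iteration gives
$$|Y_t-tI|\le(\sinh1-1)\,t,\qquad|\dot Y_t|\le\cosh1.\tag{4.7}$$
In particular, $Y_t$ is invertible.

Let $\mathcal Y_i$ be the push-forward of $\partial_{v_i}$ by the $C^2$ diffeomorphism $\Phi_t$. For $f\in C_c^1$, invariance and Lemma 4.4 give
$$\Big|\int\mathcal Y_if\,d\mu\Big|=\Big|\int\partial_{v_i}(f\circ\Phi_t)\,d\mu\Big|\le\|s\|_{L^2(\mu)}\|f\|_{L^2(\mu)}.$$
By (4.7), each $\partial_{x_l}$ is a combination of the fields $\mathcal Y_i$ and $\partial_{v_i}$ with $C^1$ coefficients. Thus the full gradient $\nabla\mu$ is a locally finite measure, absolutely continuous with respect to $\mu$.

The mollifications of $\mu$ are then bounded in $BV_{\rm loc}$, so $\mu$ has a density $\rho$ by compactness. Consequently $\nabla\mu$ also has a density, and $\rho\in W^{1,1}_{\rm loc}$.

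The flow preserves volume and energy, so $\rho e^{\tau\mathcal E}$ is invariant under it. The chain rule gives
$$u_v=Y_t^\top(u_x\circ\Phi_t)+\dot Y_t^\top(u_v\circ\Phi_t).$$
Taking $L^2(\mu)$ norms and using (4.7), we find $(2-\sinh1)\,t\,\|u_x\|\le(1+\cosh1)\|u_v\|$. Since $\{(1+\cosh1)/(2-\sinh1)\}^2<10$, this proves (4.6). ∎

**Proof of Theorem 3.1.** Here $g$ and $a=\sigma^2/m$ do not depend on $j$, so every $\phi\in C_c^3$ with $A\phi=0$ is admissible. Tightness follows from Lemma 4.1, and part (i) from Lemma 4.3. Part (ii) follows from Lemmas 4.4 and 4.5 with $\tau=0$, since $\int|s|^2d\mu\le2mpL/\lambda$. ∎

### 4.2 Proof of Theorem 3.2

Let $\mu$ be a limit law. Put $M=\sigma^2-H$ and $u=s+2mv$, which is the vector $u_v$ of Lemma 4.5 for $\tau=2m$. For every bounded continuous matrix function $B(x)$, integration by parts with a cutoff gives
$$\int s^\top Bv\,d\mu=-\int\operatorname{tr}B\,d\mu.$$
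Combining this with the information inequality (4.4) and the energy identity (3.1), we obtain
$$\begin{aligned}\int u^\top\sigma^2u\,d\mu&\le\int\left\{2m\operatorname{tr}H-4m\operatorname{tr}\sigma^2+4m^2v^\top\sigma^2v\right\}d\mu\\&=\int\left\{-2m\operatorname{tr}M+4m^2v^\top Mv\right\}d\mu\\&=2m\int u^\top Mv\,d\mu.\end{aligned}$$
Write $\|f\|_H^2=\int f^\top Hf\,d\mu$. The hypothesis on $\sigma^2$ turns this inequality into
$$(1-\epsilon)\|u\|_H^2\le2m\epsilon\,\|u\|_H\|v\|_H.$$
By (3.1), $\|v\|_H^2\le(1+\epsilon)pL/(2m)$. Hence $\|u\|_H^2\le12mpL\epsilon^2$, and (4.6) gives
$$\int|u_x|^2d\mu\le120\,mpL^2\epsilon^2/\lambda.$$

Because $2mg$ is $2m\lambda$-strongly convex, the Bakry–Émery logarithmic Sobolev inequality states that
$$\mathrm{KL}(\nu'\|\pi_m)\le\frac1{4m\lambda}\int\Big|\nabla\log\frac{d\nu'}{d\pi_m}\Big|^2d\nu'.$$
Apply it to the conditional law of $x$ given $v$, for which the logarithmic gradient is $u_x$. Averaging over $v$ and using convexity of relative entropy proves (ii).

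When $\epsilon=0$, every limit law has $x$-marginal $\pi_m$. Together with tightness, this proves (i). ∎

This argument uses only Lemmas 4.3–4.5 with $a=\sigma^2/m$. It is therefore valid for any real $m>0$.

### 4.3 Proof of Theorem 3.3

#### 4.3.1 Rescaling and case (a)

The variables $\sqrt{2m}\,(x_k-\check\theta,v_k)$ satisfy (4.1) with
$$g_j(x)=2m\{g(\check\theta+x/\sqrt{2m})-g(\check\theta)\},\qquad G_j(x,\mathbf U)=\sqrt{2m}\,G(\check\theta+x/\sqrt{2m},\mathbf U).$$
The rescaled noise has fourth moment at most $C(1+|x|^4/m^2)$. Thus B1 and B2 hold for large $m$, with limiting objective $x^\top H_0x/2$ and limiting covariance $2\Sigma$.

The rescaled $z_2$ has fourth moment $O(m^2)$. By Lemma 4.1, the fourth moment is bounded at step $k_0=\lceil C\delta^{-1}\log m\rceil$, and $k_0=o(K)$.

Since $q\equiv1$, each step replaces the law of $z_k$ by a mixture of its images under diffeomorphisms. The supremum of the density therefore grows by a factor of at most $\beta_k^{-p}(1-\delta L)^{-p}$. At step $k_0$, its logarithm is at most
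$$C\{\log(m/\delta)+\log k_0+\delta k_0\}=o(K\delta).$$
Discarding the first $k_0$ steps gives B3 and B4 and does not change the limit laws.

In case (a), the limiting covariance is $2H_0$. The proof of Theorem 3.2, with $m$ replaced by $1/2$ and $\epsilon=0$, shows that the $x$-marginal is $N(0,H_0^{-1})=N(0,\Gamma)$.

#### 4.3.2 Cases (b) and (c)

Let $\Omega=H_0^{1/2}$. In the coordinates $\zeta=(\Omega x,v)$, the limiting flow consists of the orthogonal matrices
$$R_t=\begin{pmatrix}\cos\Omega t&\sin\Omega t\\-\sin\Omega t&\cos\Omega t\end{pmatrix}.$$
Their closure $\mathbb T$ is a compact group that preserves every limit law. For $f\in C_c^\infty$, let $\bar f$ be the Haar average of $f\circ R$ over $R\in\mathbb T$. We first show that $\bar f$ is admissible.

In case (b), take $\phi_j=\bar f$. Then
$$A_j\bar f=-(\nabla g_j-H_0x)\cdot\nabla_v\bar f=O(m^{-1/2})=o(h).$$

In case (c), use eigencoordinates centered at $\check\theta$, with frequencies $\omega_i$ and actions $I_i=(\omega_i^2x_i^2+v_i^2)/(2\omega_i)$. We apply Birkhoff's normal form theorem (Arnold (1989, Appendix 7)) in the following form. If the $\omega_i$ are rationally independent, then for each $r$ there is a smooth local symplectic map $\Xi(z)=z+O(|z|^2)$ such that $\mathcal E\circ\Xi$ is a polynomial in the actions plus a smooth remainder whose derivatives up to order $r$ vanish at zero.

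The symplectic maps $\Xi_j(z)=\sqrt{2m}\,\Xi(z/\sqrt{2m})$ tend to the identity in $C^3_{\rm loc}$. The function $\mathcal E_j\circ\Xi_j$ is a function of the actions, up to an error $O(m^{-(r-1)/2})$ in $C^1_{\rm loc}$.

By rational independence, $\mathbb T$ is the full $p$-torus, so $\bar f$ has zero Poisson bracket with every function of the actions. Hence $\phi_j=\bar f\circ\Xi_j^{-1}$, extended by zero, satisfies $A_j\phi_j=O(m^{-(r-1)/2})$. This is $o(h)$ for large $r$, since $\delta\ge m^{-C}$.

In both cases, Lemma 4.3 and invariance now give
$$0=\int S\bar f\,d\mu=\int\bar Sf\,d\mu,\qquad \bar Sf=\int_{\mathbb T}\{S(f\circ R)\}\circ R^{-1}\,dR.$$
For a symmetric matrix $B$, put $\bar B=\sum_\alpha P_\alpha BP_\alpha$. The time average of $R_t\operatorname{diag}(0,B)R_t^\top$ is $\frac12\operatorname{diag}(\bar B,\bar B)$. Applying this to $B=\Sigma$ and $B=H_0$ gives
$$2\bar Sf=\operatorname{tr}(\mathbf D\nabla_\zeta^2f)-\mathbf H\zeta\cdot\nabla_\zeta f,\qquad \mathbf D=\operatorname{diag}(\bar\Sigma,\bar\Sigma),\quad \mathbf H=\operatorname{diag}(H_0,H_0).$$
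After a cutoff, we may take $f=e^{i\vartheta\cdot\zeta}$. The characteristic function $\varphi$ of $\zeta$ then satisfies
$$\mathbf H\vartheta\cdot\nabla\varphi(\vartheta)=-(\vartheta^\top\mathbf D\vartheta)\,\varphi(\vartheta).$$
The matrices $\mathbf H$ and $\mathbf D$ commute. Integrating along the curves $e^{-t\mathbf H}\vartheta$ yields $\varphi(\vartheta)=\exp(-\vartheta^\top\mathbf H^{-1}\mathbf D\vartheta/2)$. Hence the $x$-marginal is $N(0,H_0^{-2}\bar\Sigma)=N(0,\Gamma)$.

#### 4.3.3 Failure at a resonance

Let $P(x)=x_1^2x_2$ and
$$g(\theta)=\tfrac12\theta_1^2+2\theta_2^2+\gamma P(\theta)\chi_0(\theta),$$
where $\chi_0\in C_c^\infty$ equals one near zero, and $\gamma\ne0$ is small enough that $g$ is strongly convex. Take $\ell(\theta;U)=g(\theta)-\theta^\top U$ with $U\sim N(0,I)$. Then
$$H_0=\operatorname{diag}(1,4),\qquad \Sigma=I,\qquad \Gamma=\operatorname{diag}(1,1/16).$$

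For large $m$, we have $A_j\bar f=-\gamma(2m)^{-1/2}\nabla P\cdot\nabla_v\bar f$. Multiplying (4.3) by $h\sqrt m\to0$ shows that every limit law satisfies
$$\int\nabla P\cdot\nabla_v\bar f\,d\mu=0\qquad\text{for all }f\in C_c^\infty.\tag{4.8}$$

Suppose that the $x$-marginal of $\mu$ is $N(0,\Gamma)$. Invariance gives $\int v_1^2d\mu=1$ and $\int v_2^2d\mu=1/4$, while (4.4) gives $\int|s|^2d\mu\le5$. Therefore
$$\int|s+H_0v|^2d\mu\le5-10+5=0.$$
Thus $s=-H_0v$, and $\mu$ is a non-degenerate Gaussian law. Integrating (4.8) by parts, and separately using $\int A(P\bar f)\,d\mu=0$, we obtain
$$\int\bar f\,(2x_1x_2v_1+4x_1^2v_2)\,d\mu=0,\qquad\int\bar f\,(2x_1x_2v_1+x_1^2v_2)\,d\mu=0.$$
Hence $\int\bar f\,x_1^2v_2\,d\mu=0$ for all $f$. Since $\mu$ is $\mathbb T$-invariant and has full support, the average of $x_1^2v_2$ along every orbit must vanish. But along the orbit $x_1=\cos t$, $x_2=\frac12\sin2t$, this average is $1/4$. The contradiction completes the proof. ∎

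### 4.4 Proof of Theorem 3.4

Let $\rho$ be the density of a limit law. Let $e_1<e_2$ be consecutive critical values of $g$, or let $(e_1,e_2)=(e_*,\infty)$. For $e\in(e_1,e_2)$, the components of $\{g<e\}$ form finitely many increasing families $J(e)$. Each family corresponds to an annulus of periodic orbits of $\Phi_t$.

On such an annulus, energy and time along the orbit are local $C^1$ coordinates. Since $\rho$ is invariant and lies in $W^{1,1}_{\rm loc}$, we have $\rho=r(\mathcal E)$ there, with $r$ locally absolutely continuous.

Take $\eta\in C_c^\infty(e_1,e_2)$, and choose $e'<e_2$ to the right of its support. The function
$$\phi(x,v)=-\mathbf 1_{J(e')}(x)\int_{\mathcal E(x,v)}^\infty\eta(e)\,de$$
belongs to $C_c^3$, because it vanishes for $x$ near the endpoints of $J(e')$. It satisfies $A\phi=0$. Its $v$-derivative is $v\eta(\mathcal E)$ on the annulus and zero elsewhere.

Apply Theorem 3.1(i), integrate by parts in $v$, and substitute $e=\mathcal E(x,v)$. This gives
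$$0=\int\eta(e)\int_{J(e)}\left\{g''(x)\,r(e)+\frac{\sigma^2(x)}{2m}\,r'(e)\right\}\sqrt{e-g(x)}\,dx\,de.$$
As $\eta$ is arbitrary, $r'=-2mb\,r$ almost everywhere on each annulus. In particular, $\rho e^{2mW}$ equals a constant $C_1$ on the outer annulus $\{\mathcal E>e_*\}$.

It remains to match the constants in the different wells. Since $\rho\in W^{1,1}_{\rm loc}(\mathbb R^2)$ and $b$ is bounded, the function
$$v\mapsto\rho(x,v)e^{2mW(x,v)}$$
is locally absolutely continuous on all of $\mathbb R$ for almost every $x$. Each vertical line meets the critical energy levels in finitely many points. Away from those points, the equation $r'=-2mb\,r$ shows that the derivative vanishes almost everywhere. The function is therefore constant in $v$, and taking $|v|$ large shows that it equals $C_1$.

Thus $\rho=C_1e^{-2mW}$ almost everywhere, and normalization determines $C_1$. The limit law is unique and non-random, so tightness gives convergence in probability. ∎
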